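\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\tilde G}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\title{Worst-Case Perturbation Resilience of Stabilized Scaled Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stabilized string-averaging algorithm (\textsc{ssaem}) of Helou, Zibetti and Miqueles scales each component of the gradient according to its sign. We determine how much accuracy it can lose on a convex objective when the superiorization steps are up to $\eps$ times the vanishing stepsizes. For normalized bounded runs with threshold $\tau$ and $L$-Lipschitz gradient, $L\ge1$, the worst-case lower limit of the optimality gap is
\[
\min\bigl\{1,\ \eps/\tau+\sqrt{\tau\eps}\,\min\{1,L\eps\}^{1/4}\bigr\},
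\]
up to constants depending only on the dimension $n\geq3$. The upper limit obeys the same bound with an extra factor $1+\log(1/\tau)$. For fixed $\tau$ and $L$ the order is $\eps^{3/4}$. No sign-dependent scaling that is bounded and preserves nonnegativity guarantees an order better than $\eps^{5/6}$, whereas projected gradient steps guarantee $\eps$. The lower bounds are attained on convex quadratics in three variables. We also construct convex functions with Lipschitz gradient on which summable perturbations make the iterates of \textsc{ssaem} oscillate forever or become unbounded.
\end{abstract}

\section{Introduction}

Statistical image reconstruction leads to large minimization problems over the nonnegative orthant. A common way of handling the constraint is to multiply each partial derivative by the current value of its pixel, so that a pixel slows down as it approaches zero. This is done in \textsc{em}~\cite{sv} and in its incremental descendants \textsc{os-em}~\cite{hl}, \textsc{ramla}~\cite{bd} and \textsc{saem}~\cite{saem}. Superiorization~\cite{cdh} inserts small steps between the iterations in order to improve a secondary criterion, such as the total variation. Its use rests on the ability of the basic algorithm to tolerate those steps.

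A perturbation may leave a pixel so close to zero that multiplicative steps cannot recover it. Helou, Zibetti and Miqueles~\cite{hzm} removed this difficulty with \textsc{ssaem}, in which the scaling of a pixel that is about to increase is never below a threshold $\tau$. They proved that bounded nonnegative iterates minimize a continuously differentiable convex function, provided that the perturbations are $o(\lambda_k)$, where $\lambda_k$ is the stepsize. The theorem gives no estimate of the damage caused by a perturbation of a given size. It also leaves open whether the iterates converge and whether their boundedness must be assumed.

We answer these three questions. For perturbations bounded by $\eps\lambda_k$, Theorems~\ref{th:upper} and~\ref{th:lower} give matching upper and lower bounds on the lower limit of the optimality gap, under the normalization of Section~\ref{sec:runs}. As $\eps\to0$ in a fixed dimension $n\ge3$, the worst-case orders are the following.
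\begin{center}
\begin{tabular}{lcc}
\hline
convex objective & fixed $\tau$ & best $\tau$\\
\hline
continuously differentiable & $\eps^{1/2}$ & $\eps^{2/3}$, at $\tau=\eps^{1/3}$\\
$L$-Lipschitz gradient, $L$ fixed & $\eps^{3/4}$ & $\eps^{5/6}$, at $\tau=\eps^{1/6}$\\
\hline
\end{tabular}
\end{center}
The last column cannot be improved by any of the sign-dependent scalings of Section~\ref{sec:general}. For $\tau\le1/4$ and small $\eps$, the loss in the middle column can be caused by total variation subgradient steps with suitably chosen lengths (Corollary~\ref{co:tv}). Finally, Theorem~\ref{th:div} shows that the iterates may oscillate or be unbounded, even with summable perturbations, exact gradients and a nonempty solution set.

One mechanism is behind these examples. Below the threshold, a pixel rises faster than it falls under partial derivatives of the same size. An oscillating gradient therefore produces a steady drift, as in a ratchet. The oscillation can be sustained cheaply by perturbing another pixel that is close to zero.

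\subsection{Earlier Work}

Scalings that depend on the sign of the gradient also appear in the affine scaling method of Coleman and Li~\cite{cl} and in the modified multiplicative updates of Lin~\cite{lin}. Persistent errors in unscaled methods were studied by Solodov and Zavriev~\cite{sz} and by Nedi\'c and Bertsekas~\cite{nb}. For convex problems on bounded sets the loss is linear in the error. Bolte, Le, Moulines and Pauwels~\cite{blmp} obtained bounds of order $\eps^\rho$ for semialgebraic functions, with $\rho$ depending on the function. In contrast, our exponents are uniform over a class of convex functions and are caused by the scaling.

Jin, Censor and Jiang~\cite{jcj} proved resilience of projected scaled gradient methods to summable perturbations. They assume strong convexity and a summable difference between the scaled and unscaled gradients. Helou and Sim\~oes~\cite{hs} obtained bilevel convergence for unscaled steps. The work in~\cite{bc,bcmww} concerns a different question, namely whether the secondary criterion improves. Bolte and Pauwels~\cite{bp} gave smooth convex examples of nonconvergence for mirror descent and other methods, by a construction different from ours. We are not aware of an earlier quantitative bound, upper or lower, for perturbed \textsc{ssaem}.

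We borrow two standard tools. One is the passage to limit trajectories~\cite{bhs,blmp}. The other is the use of earlier iterates as comparison points, taken from the last-iterate analysis of Shamir and Zhang~\cite{shz}.

\section{Algorithm Description}

We minimize a convex, continuously differentiable $f:\R^n\to\R$ over $\R^n_+$ and denote the optimal value by $f^*$. Throughout the paper the stepsizes satisfy
\begin{equation}\label{eq:steps}
\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty .
\end{equation}

\subsection{The Stabilized Iteration}

We set the pixel weights $p_j$ of~\cite{hzm} equal to $1$. For $\xi\ge0$ and $g\in\R$, let
\begin{equation}\label{eq:G}
m(\xi):=\max\{\xi,\tau\},\qquad
G(\xi,g):=\begin{cases}\xi g&\text{if } g>0,\\ m(\xi)g&\text{if } g\le0.\end{cases}
\end{equation}
The map $G$ is Lipschitz on bounded sets and positively homogeneous in $g$. We apply it to vectors componentwise. Superiorized \textsc{ssaem}, in the form analyzed in~\cite[Theorem~1]{hzm}, is
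\begin{equation}\label{eq:alg}
x^{(k+1)}=x^{(k)}-\lambda_kG(x^{(k)},g^{(k)})+s^{(k)},\qquad g^{(k)}-\nabla f(x^{(k)})\to0 .
\end{equation}
Here $\{s^{(k)}\}$ is the superiorization sequence, and the error in $g^{(k)}$ accounts for the incremental processing of the data. Our upper bound allows any such error. Our examples use \emph{exact gradients}, $g^{(k)}=\nabla f(x^{(k)})$, which is the case of one string with one block of data.

\subsection{General Sign-Dependent Scalings}\label{sec:general}

The lower bound holds for every rule of the form
\begin{equation}\label{eq:Ggen}
G(\xi,g):=\begin{cases}d_-(\xi)g&\text{if } g>0,\\ d_+(\xi)g&\text{if } g\le0,\end{cases}
\qquad 0\le d_-(\xi)\le\xi,\quad 0\le d_+(\xi)\le1,
\end{equation}
where $\xi\in[0,1]$. No continuity is required. The bound on $d_-$ says exactly that a unit step preserves nonnegativity whenever $|g|\le1$. The threshold of such a rule is
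\[
\tau:=\inf\{d_+(\xi):0\le\xi\le1/2\}.
\]
This agrees with~\eqref{eq:G} when $\tau\le1$. The \textsc{em} scaling has $\tau=0$, and the first-order Coleman--Li scaling has $d_-(\xi)=\xi$ and $d_+=1$.

\subsection{Superiorization Sequences}\label{sec:runs}

Let $0<\eps\le1$ and $1\le L\le\infty$. A sequence that follows~\eqref{eq:alg} from some index $k_0$ on is called an \emph{$(\eps,L)$-run} for $f$ if:
\begin{enumerate}
\item $f^*$ is attained at some $x^*\in[0,1]^n$ and, when $L<\infty$, $\nabla f$ is $L$-Lipschitz on $\R^n$ in the Euclidean norm;
\item for $k\ge k_0$ we have $x^{(k)}\in[0,1]^n$, $\|\nabla f(x^{(k)})\|_\infty\le1$ and $\|s^{(k)}\|_\infty\le\eps\lambda_k$.
\end{enumerate}
The unit bounds are a choice of units. If iterates, minimizer and $\tau$ are bounded by $B$ and partial derivatives by $M$, rescaling replaces $(\tau,\eps,L,\lambda_k)$ by $(\tau/B,\eps/(BM),LB/M,M\lambda_k)$. We will use the notation
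\begin{equation}\label{eq:A}
\sigma:=\min\{1,\sqrt{L\eps}\},\qquad\eta:=\frac\eps\sigma,\qquad A:=\frac\eps\tau+\sqrt{\tau\eps\sigma},
\end{equation}
with $A=\infty$ if $\tau=0$.

For comparison, suppose that the scaled step in~\eqref{eq:alg} is replaced by a projected gradient step. The usual expansion gives
\[
\|x^{(k+1)}-x^*\|^2\le\|x^{(k)}-x^*\|^2-2\lambda_k\bigl(f(x^{(k)})-f^*-n\eps\bigr)+o(\lambda_k),
\]
so the lower limit of the gap is at most $n\eps$.

\section{Theoretical Convergence Analysis}

In this section $G$ is given by~\eqref{eq:G} with $0<\tau\le1$. The letter $C$ denotes constants that depend only on $n$.

\subsection{Limit Trajectories}

Interpolate an $(\eps,L)$-run linearly, placing $x^{(k)}$ at time $t_k:=\sum_{i<k}\lambda_i$. The resulting curve $X$ is Lipschitz. Since $\nabla f$ is uniformly continuous on the cube, we have $\|\dot X+G(X,\nabla f(X))\|_\infty\le\eps+o(1)$ as $t\to\infty$. By the Arzel\`a--Ascoli theorem, every sequence of shifts $X(t_{k_i}+\cdot)$ with $k_i\to\infty$ has a locally uniformly convergent subsequence. Passing to the limit in the integrated inequality shows that its limit $x:\R\to[0,1]^n$ satisfies
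\begin{equation}\label{eq:flow}
\|\dot x+G(x,g)\|_\infty\le\eps\quad\text{a.e.},\qquad g(t):=\nabla f(x(t)),\qquad\|g\|_\infty\le1 .
\end{equation}
Every $x(t)$ is a cluster point of the run, and every cluster point equals $x(0)$ for one such trajectory.

Fix a trajectory. Write $G_j:=G(x_j,g_j)=D_jg_j$, where $D_j=x_j$ if $g_j>0$ and $D_j=m(x_j)$ otherwise. Only the part of $G_j$ that exceeds the perturbation is certain to cause descent, so we define
\[
\tG_j:=\operatorname{sign}(G_j)\max\{|G_j|-\eps,0\},\qquad Q:=\sum_jg_j\tG_j\in[0,n].
\]
By~\eqref{eq:flow}, the following facts hold almost everywhere:
\begin{equation}\label{eq:facts}
\begin{gathered}
|\dot x_j+\tG_j|\le2\eps,\\
\tG_j\neq0\ \Longrightarrow\ g_j\dot x_j\le-g_j\tG_j<0\ \text{ and }\ |\dot x_j|\le2D_j|g_j| .
\end{gathered}
\end{equation}
To differentiate functions defined by cases, we use that two Lipschitz functions have the same derivative at almost every point where they agree.

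\subsection{Two Lyapunov Functions}

A perturbation can raise $f$ at a rate of order $\eps$. The first proposition shows that, after a small correction of $f$, this rate drops to the order of $A^2/\tau$. For fixed $\tau$ and finite $L$, that order is $\eps^{3/2}$.

\begin{prop}\label{pr:phi}
There is a Lipschitz function $\Phi:\R\to\R$ such that
\[
f(x)-n\eps\le\Phi\le f(x)+\sqrt{\tau Q}\qquad\text{and}\qquad\dot\Phi\le-\frac Q4+C\frac{A^2}\tau\quad\text{a.e.}
\]
\end{prop}

\begin{proof}
If $\sigma=1$ or $\tau^3\le\eps$, then $\eps\le A^2/\tau$. In this case take $\Phi=f(x)$, for which~\eqref{eq:facts} gives $\dot\Phi\le-Q+2n\eps$.

Assume now that $\sigma=\sqrt{L\eps}<1$ and $\tau^3>\eps$. Then $L\eta^2=\eps$ and $\eps/\tau\le\eps^{2/3}\le\sigma$. The Baillon--Haddad inequality~\cite{bh} states that $\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge\|\nabla f(y)-\nabla f(y')\|^2/L$. Hence $g$ is Lipschitz in $t$ and
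\begin{equation}\label{eq:coco}
\langle\dot x,\dot g\rangle\ge\|\dot g\|^2/L\quad\text{a.e.}
\end{equation}

We first discount the small components with a large positive derivative. Let
\[
\psi_j:=\begin{cases}(1-\sigma/g_j)\min\{x_jg_j,\eps\}&\text{if } g_j>\sigma,\\0&\text{otherwise.}\end{cases}
\]
This function is Lipschitz and takes values in $[0,\eps]$. We claim that
\begin{equation}\label{eq:psi}
g_j\dot x_j-\dot\psi_j\le-g_j\tG_j+2\eps\sigma+\eta|\dot g_j|\quad\text{a.e.}
\end{equation}
There are three cases.
\begin{enumerate}
\item $g_j\le\sigma$. Here $\dot\psi_j=0$. If $\tG_j\ne0$, use~\eqref{eq:facts}. If $\tG_j=0$, then $|\dot x_j|\le2\eps$ and $g_j\ge-\eps/\tau\ge-\sigma$, so $g_j\dot x_j\le2\eps\sigma$.
\item $g_j>\sigma$ and $x_jg_j>\eps$. Here $\tG_j\ne0$ and $|\dot\psi_j|=\eps\sigma|\dot g_j|/g_j^2\le\eta|\dot g_j|$.
\item $g_j>\sigma$ and $x_jg_j\le\eps$. Here $\tG_j=0$, $x_j\le\eta$ and $\psi_j=(g_j-\sigma)x_j$. The left side of~\eqref{eq:psi} equals $\sigma\dot x_j-x_j\dot g_j\le2\eps\sigma+\eta|\dot g_j|$.
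\end{enumerate}

It remains to absorb the term $\eta|\dot g_j|$. Put $E_j:=\tG_j^2/(2D_j)$, with $E_j=0$ when $\tG_j=0$, and
\[
E:=\sum_jE_j\le\frac Q2,\qquad\rho:=\sqrt{\sigma^2+2E/\tau}\le\sigma+\sqrt{Q/\tau}.
\]
Each $E_j$ is Lipschitz, because it vanishes unless $D_j>\eps$ and $|g_j|>\eps$. Almost everywhere on the set where $\tG_j=0$ we have $\dot E_j=0$. On the open set where $\tG_j\ne0$ we have $E_j=(D_j|g_j|-\eps)^2/(2D_j)$, and so
\[
\dot E_j=\tG_j\dot g_j+B_j\dot D_j,\qquad B_j:=\frac{g_j\tG_j}{D_j}-\frac{\tG_j^2}{2D_j^2}\in\Bigl[0,\frac{g_j\tG_j}{D_j}\Bigr].
\]
If $g_j>0$, then $\dot D_j=\dot x_j<0$. If $g_j<0$, then $0\le\dot D_j\le\dot x_j\le2D_j|g_j|$ and, because $D_j\ge\tau$,
\[
|g_j|=\frac{|\tG_j|+\eps}{D_j}\le\sqrt{2E/\tau}+\sigma\le\sqrt2\,\rho .
\]
In both cases $B_j\dot D_j\le3\rho\,g_j\tG_j$. Summing over $j$ and using~\eqref{eq:facts} and~\eqref{eq:coco}, we obtain
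\begin{equation}\label{eq:E}
\dot E\le-\|\dot g\|^2/L+2\eps\sqrt n\,\|\dot g\|+3\rho Q .
\end{equation}

Now define
\[
\Phi:=f(x)-\sum_j\psi_j+\frac\tau6(\rho-\sigma).
\]
The stated bounds on $\Phi$ hold. We have $\tau\dot\rho=\dot E/\rho$ and $\eps/\rho\le\eta$. Thus~\eqref{eq:psi} and~\eqref{eq:E} give
\[
\dot\Phi\le-\frac Q2+2n\eps\sigma+\frac43\eta\sqrt n\,\|\dot g\|-\frac{\|\dot g\|^2}{6L\rho}
\le-\frac Q2+2n\eps\sigma+3n\eps\rho ,
\]
where we maximized over $\|\dot g\|$ and used $L\eta^2=\eps$. Finally,
\[
3n\eps\rho\le3n\eps\sigma+3n\eps\sqrt{Q/\tau}\le3n\eps\sigma+Q/4+9n^2\eps^2/\tau ,
\]
and $\eps^2/\tau\le\eps\sigma\le A^2/\tau$.
\end{proof}

The second function measures the distance to a comparison point $y\in[0,1]^n$:
\[
V_y(x):=\sum_j\Bigl(\min\{x_j,\tau\}+\int_{y_j}^{x_j}\frac{\xi-y_j}{m(\xi)}\,d\xi\Bigr).
\]
It satisfies $V_y(y)\le n\tau$ and, on the cube, $0\le V_y\le n(2+\log(1/\tau))\le2n/\tau$.

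\begin{prop}\label{pr:V}
For all $y\in[0,1]^n$ and $t'<t''$,
\[
\int_{t'}^{t''}\bigl(\Phi-f(y)\bigr)\,dt\le V_y(x(t'))+CA(t''-t')+\frac\tau A\bigl(\Phi(t')-\Phi(t'')\bigr).
\]
\end{prop}

\begin{proof}
Almost everywhere, $\frac d{dt}V_y(x)=\sum_jq_j\dot x_j$, where
\[
q_j:=\frac{x_j-y_j}{m(x_j)}+\mathbf 1_{\{x_j<\tau\}},\qquad|q_j|\le\frac2\tau .
\]
Consider the quantity $(x_j-y_j)g_j-q_jG_j$. If $x_j\ge\tau$, it is zero. If $x_j<\tau$ and $g_j>0$, it equals $(x_j-y_j)(1-x_j/\tau)g_j-x_jg_j\le0$. If $x_j<\tau$ and $g_j\le0$, then $G_j=\tau g_j$ and it equals
\[
|G_j|\le\eps+|\tG_j|\le\eps+(\tau g_j\tG_j)^{1/2}.
\]
By~\eqref{eq:flow} and convexity, it follows that
\[
\frac d{dt}V_y(x)\le f(y)-f(x)+\sqrt{n\tau Q}+3n\eps/\tau .
\]
Proposition~\ref{pr:phi} then gives
\[
\frac d{dt}V_y(x)+\Phi-f(y)\le(1+\sqrt n)\sqrt{\tau Q}+3nA\le\frac{\tau Q}{4A}+CA\le-\frac\tau A\dot\Phi+CA .
\]
Integrate and use $V_y\ge0$.
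\end{proof}

\subsection{The Upper Bound}

\begin{theo}\label{th:upper}
Let $0<\tau\le1$, $0<\eps\le1$ and $1\le L\le\infty$. Every $(\eps,L)$-run of \textsc{ssaem} satisfies
\begin{align*}
\liminf_{k\to\infty}f(x^{(k)})-f^*&\le C\min\{1,A\},\\
\limsup_{k\to\infty}f(x^{(k)})-f^*&\le C\min\{1,A\}\bigl(1+\log(1/\tau)\bigr),
\end{align*}
where $A$ is given by~\eqref{eq:A} and $C$ depends only on $n$.
\end{theo}

\begin{proof}
Convexity bounds the gap by $n$, so it suffices to prove the estimates with $A$ in place of $\min\{1,A\}$. Moreover $f(x)\le\Phi+nA$ along any limit trajectory. It is therefore enough to bound $\inf\Phi$ and $\sup\Phi$.

The function $\Phi$ is bounded. Choose $t''$ with $\Phi(t'')\ge\sup\Phi-A$. The last term in Proposition~\ref{pr:V} is then at most $\tau$ for every $t'<t''$. Put
\[
T_i:=2^i\tau/A,\qquad M_i:=\min_{[t''-T_i,\,t'']}\Phi,\qquad I:=\lceil2\log_2(1/\tau)\rceil .
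\]
Proposition~\ref{pr:V} with $y=x^*$ and $t'=t''-T_I$ gives
\[
(M_I-f^*)T_I\le2n/\tau+\tau+CAT_I .
\]
Since $T_I\ge1/(\tau A)$, we get $M_I\le f^*+CA$. This proves the first estimate.

Next, let $1\le i\le I$ and let $t'$ attain $M_i$. If $t'\ge t''-T_{i-1}$, then $M_{i-1}=M_i$. Otherwise we apply Proposition~\ref{pr:V} with $y=x(t')$, for which $f(y)\le M_i+nA$. As $\Phi\ge M_i$ on $[t',t'']$,
\[
(M_{i-1}-M_i)T_{i-1}\le\int_{t'}^{t''}(\Phi-M_i)\,dt\le(n+1)\tau+CAT_i .
\]
In both cases $M_{i-1}\le M_i+CA$. Lastly, $\dot\Phi\le CA^2/\tau$ gives $\Phi(t'')\le M_0+CA$. Altogether, $\sup\Phi\le f^*+CA(1+I)$.
\end{proof}

\section{Worst-Case Examples}

\subsection{A Matching Lower Bound}

Each term of $A$ has its own cause. The term $\eps/\tau$ comes from holding a pixel still, and the term $\sqrt{\tau\eps\sigma}$ comes from the ratchet. The examples extend to any $n\ge3$ by adding variables on which $f$ does not depend.

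\begin{theo}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Consider any scaling~\eqref{eq:Ggen} with threshold $\tau$, and let $0<\eps\le1$ and $1\le L\le\infty$. There is a convex quadratic $f$ on $\R^3$ such that, for every stepsize sequence~\eqref{eq:steps}, some $(\eps,L)$-run with exact gradients satisfies
\[
f(x^{(k)})-f^*\ge c\min\{1,A\}\qquad\text{for all }k\ge k_0 .
\]
\end{theo}

\begin{proof}
Choose $\xi\in[0,1/2]$ with $d_+(\xi)\le\tau+\eps$, and let
\[
f(x)=\frac{\eps}{2(\tau+\eps)}(x_1-1)^2 .
\]
At $(\xi,0,0)$ the scaled step has length at most $\eps\lambda_k$, so $s^{(k)}$ can cancel it. The gap then stays at or above $\min\{1,\eps/\tau\}/16$. This proves the theorem if $\tau=0$. It also does so if $\eps>10^{-12}\sigma\tau^3$, since then $\sqrt{\tau\eps\sigma}<10^6\eps/\tau$. From now on we assume
\begin{equation}\label{eq:regime}
\eps\le10^{-12}\sigma\tau^3 ,
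\end{equation}
which implies $A\le2\sqrt{\tau\eps\sigma}$.

\emph{The function.} Set $\mu:=10^{-3}$ and
\[
a:=\sqrt{\eta/\tau},\quad\ell:=a\tau=\frac\eta a,\quad\beta:=\frac\sigma{50},\quad T:=\frac1\beta,\quad\kappa:=\frac\beta\eta,\quad\delta:=\mu a\beta .
\]
By~\eqref{eq:regime}, $a\le10^{-6}\tau$. Note also that $\eta\beta=\eps/50$. Writing $x=(u,v,z)$, let
\begin{equation}\label{eq:quad}
f(u,v,z):=\frac\kappa2w^2+3\beta u+\delta(v+z),\qquad w:=u+a(v-z).
\end{equation}
The Hessian has norm $\kappa(1+2a^2)\le\sigma^2/\eps\le L$, and $f^*=f(0)=0$. With $S:=v+z$ we have $f\ge\delta S$ on the orthant, and $\delta\tau=(\mu/50)\sqrt{\tau\eps\sigma}$. It is therefore enough to construct a run along which
\begin{equation}\label{eq:inv}
\eta\le u\le2\eta,\qquad-3\eta\le a(v-z)\le0,\qquad\tau/10\le S\le\tau/4 .
\end{equation}
These inequalities imply $|v-z|\le3\ell$, $0<v,z\le\tau/4$ and $|w|\le2\eta$. Hence
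\begin{equation}\label{eq:grad}
\begin{gathered}
\partial_uf=\kappa w+3\beta\in[\beta,5\beta],\\
\partial_vf=\delta+a\kappa w,\qquad\partial_zf=\delta-a\kappa w,\qquad|\partial_vf|,\ |\partial_zf|\le3a\beta .
\end{gathered}
\end{equation}

\emph{The perturbations.} Choose $k_0$ so that, for $k\ge k_0$,
\[
\lambda_k\le T/8,\qquad a\lambda_k(6a\beta+2\eps)\le\eta/2,\qquad2\kappa a^2\lambda_k\le1 .
\]
Start from $u=\eta$ and $v=z=\tau/16$. A \emph{sweep} moves $u$ from one end of $[\eta,2\eta]$ to the other by increments of size $\lambda_k\eta\beta$, the last of which is truncated. Its stepsizes add up to a number in $[T,2T]$. A \emph{rest step} leaves $u$ unchanged. Whenever no sweep is in progress, we begin one if $S\le\tau/8$ and take a rest step otherwise. The perturbation needed for this motion of $u$ is
\begin{equation}\label{eq:s1}
s_1^{(k)}=u^{(k+1)}-u^{(k)}+\lambda_kd_-(u^{(k)})\,\partial_uf(x^{(k)}),
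\end{equation}
and $|s_1^{(k)}|\le11\eta\beta\lambda_k\le\eps\lambda_k/4$. We take $s_2^{(k)}=s_3^{(k)}=0$. For later use, however, our estimates for sweeps allow arbitrary $|s_2^{(k)}|,|s_3^{(k)}|\le\eps\lambda_k$. Their absolute values then add up, over a sweep, to at most $4\eps T=200a\ell\le\mu\ell$. We now verify~\eqref{eq:inv} by induction.

\emph{The difference $v-z$.} One iteration changes $a(v-z)$ by at most $\eta/2$. If $a(v-z)\ge-\eta/2$, then $w\ge\eta/2$, so $\partial_vf>0$ and $\partial_zf\le-a\beta/4$. The scaled step does not raise $v$, and it raises $z$ by at least
\[
\lambda_k\tau a\beta/4=\lambda_k\eps/(200a)\ge2\eps\lambda_k .
\]
Thus $v-z$ does not increase. If $a(v-z)\le-5\eta/2$, then $w\le-\eta/2$, and in the same way $v-z$ does not decrease. The second condition in~\eqref{eq:inv} is preserved.

\emph{A sweep that begins with $S\le\tau/8$ increases $S$.} During any sweep, $S$ stays within $12a+\mu\ell\le\tau/100$ of its initial value, by~\eqref{eq:grad}. In the present case $v,z\le\tau/4$ throughout, so $d_+\ge\tau$ and $d_-\le\tau/4$ at both variables. Let $U$ be the total upward movement of $v$ and $z$ caused by the scaled steps of the sweep, and let $W$ be the total downward movement. Put $J:=\sum\lambda_ka\kappa|w^{(k)}|$, summed over the sweep. From~\eqref{eq:grad} and $\tau\delta T=\mu\ell$ we get
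\begin{equation}\label{eq:UW}
U\ge\tau J-2\mu\ell,\qquad W\le\tau J/4+\mu\ell\le U/4+3\mu\ell/2 .
\end{equation}

Consider the steps of the sweep at which $u$ is within $\eta/4$ of its initial value, and those at which it is within $\eta/4$ of its final value. Each group has total stepsize at least $T/8$. If $|w|\ge\eta/8$ throughout one group, then $\tau J\ge\ell/64$. Otherwise there are two steps between which $u$ changes by at least $\eta/2$ and $w$ by at most $\eta/4$. Then $v-z$ changes by at least $\ell/4$, so $U+W+\mu\ell\ge\ell/4$. In either case~\eqref{eq:UW} gives $U\ge\ell/100$. The increase of $S$ over the sweep is therefore at least
\[
U-W-\mu\ell\ge3U/4-5\mu\ell/2>0 .
\]

\emph{The sum $S$.} A rest step begins with $S>\tau/8$ and changes $S$ by at most $\tau/100$. Hence every sweep begins with $S\ge\tau/8-\tau/100$, and $S\ge\tau/10$ at all times.

A sequence of consecutive rest steps begins with $S\le\tau/8+\tau/100$. These steps are gradient steps in $(v,z)$ with a diagonal scaling in $[0,1]$. The Hessian in these variables has norm $2\kappa a^2\le1/\lambda_k$, so $f$ does not increase. Since $u$ is fixed and $0\le\kappa w^2/2\le2\beta\eta$, the sum $S$ can grow by at most $2\beta\eta/\delta=2000\ell\le\tau/100$ along the whole sequence. Thus $S\le\tau/4$, which completes the induction.
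\end{proof}

\begin{coro}\label{co:best}
Let $n\ge3$, $0<\eps\le1$ and $1\le L\le\infty$. For every scaling~\eqref{eq:Ggen}, some $(\eps,L)$-run has
\[
\liminf_kf(x^{(k)})-f^*\ge c\,\eps^{2/3}\sigma^{1/3}.
\]
With $\tau=(\eps/\sigma)^{1/3}$, every $(\eps,L)$-run of \textsc{ssaem} satisfies the reverse inequality, with $c$ replaced by a constant depending only on $n$.
\end{coro}

\begin{proof}
We have $A\ge(\eps/\tau)^{1/3}\bigl(\sqrt{\tau\eps\sigma}\bigr)^{2/3}=\eps^{2/3}\sigma^{1/3}$, and this number is at most $1$. For the stated threshold, both terms of $A$ equal $\eps^{2/3}\sigma^{1/3}$. Apply Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\subsection{Total Variation Steps}

The perturbations above can be produced by one of the superiorization schemes of~\cite{hzm}. For a square image with periodic boundary, let
\[
TV(x):=\sum_{i,j}\sqrt{(x_{i,j}-x_{i-1,j})^2+(x_{i,j}-x_{i,j-1})^2}.
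\]
Let $\tilde\nabla TV(x)$ be the subgradient obtained by differentiating the nonzero square roots. Each pixel occurs in three of them, so $\|\tilde\nabla TV\|_\infty\le\sqrt2+2<4$. At a pixel strictly smaller than all the others, the three contributions are negative and the one from its own square root is at most $-1$.

\begin{coro}\label{co:tv}
Let $n\ge4$ be a square, $0<\tau\le1/4$ and $1\le L\le\infty$, and assume~\eqref{eq:regime}. There is a convex quadratic $f$ such that, for every stepsize sequence~\eqref{eq:steps}, some $(\eps,L)$-run of \textsc{ssaem} has the form
\begin{align*}
x^{(k+1/2)}&=x^{(k)}-\lambda_kG\bigl(x^{(k)},\nabla f(x^{(k)})\bigr),\\
x^{(k+1)}&=x^{(k+1/2)}-\gamma_k\tilde\nabla TV(x^{(k+1/2)}),\qquad0\le\gamma_k\le\eps\lambda_k/4,
\end{align*}
and satisfies $f(x^{(k)})-f^*\ge cA$ for all $k\ge k_0$.
\end{coro}

\begin{proof}
Call three of the pixels $u,v,z$. For each remaining pixel, add $(x_j-1/2)^2/2$ to~\eqref{eq:quad} and start it at $1/2$. Perform sweeps without ever resting.

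Since $d_-(u)=u$, equations~\eqref{eq:grad} and~\eqref{eq:s1} give $0\le s_1^{(k)}\le\eps\lambda_k/4$. As long as $u$ is strictly the smallest pixel of $x^{(k+1/2)}$, some $\gamma_k\in[0,s_1^{(k)}]$ produces exactly this perturbation of $u$. Every other pixel is then perturbed by at most $\eps\lambda_k$, as the preceding proof allows.

We check the remaining bounds by induction, enlarging $k_0$ if necessary. The additional pixels stay in $[1/4,3/4]$, because their scaled step points toward $1/2$ and has length at least $\lambda_k/32>\eps\lambda_k$ when $|x_j-1/2|\ge1/8$. The argument for $v-z$ is unchanged. A sweep increases $S$ if it begins with $S\le\tau/8$, and it never moves $S$ by more than $\tau/100$. Hence $S\ge\tau/10$. These bounds keep $u$ strictly the smallest pixel and give the stated gap.

It remains to keep $v$ and $z$ in the unit interval. If both are at least $\tau$, one iteration changes $\log(vz)$ by at most $-2\delta\lambda_k+2\eps\lambda_k/\tau$. This is negative, since $\delta\tau=\mu\eps/(50a)\ge20\eps$. Otherwise both are below $\tau+3\ell$, and after one iteration they are below $1.1\tau$. Thus $vz\le(1.1\tau)^2$ at all times, and $v,z\le2\tau\le1/2$.
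\end{proof}

\subsection{Summable Perturbations}

We now fix the objective and let the perturbations be summable. The rule $G$ is~\eqref{eq:G}, with any $\tau>0$, and no normalization is imposed. The idea is to travel inside the solution set by means of small loops. A loop of size $r$ advances by an amount of order $r$, but needs perturbations of total size only $O(r^2)$.

\begin{prop}\label{pr:curve}
Let $\varphi_1,\dots,\varphi_q:\R^d\to\R$ be convex with bounded Lipschitz gradients, and put $X_j(p):=-G(p,\nabla\varphi_j(p))$. Let $P:[1,\infty)\to(0,\infty)^d$ be a $C^2$ curve such that $\varphi_j(P(\theta))=0$ for all $j$ and $\theta$, and
\begin{equation}\label{eq:cone}
P'(\theta)=\sum_{j=1}^q\alpha_j(\theta)X_j(P(\theta))
\end{equation}
with locally bounded coefficients $\alpha_j\ge0$. Then there is a convex $f\ge0$ on $\R^q\times\R^d$, with Lipschitz gradient, that vanishes on the curve $(0,P)$ and has the following property.

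For every stepsize sequence~\eqref{eq:steps}, there are nonnegative iterates~\eqref{eq:alg} with exact gradients, starting at $(0,P(1))$, such that
\begin{equation}\label{eq:summ}
\sum_k\|s^{(k)}\|<\infty,\qquad\|s^{(k)}\|/\lambda_k\to0,\qquad f(x^{(k)})\to0 .
\end{equation}
Their distance to the curve tends to zero, and $x^{(k_i)}-(0,P(i))\to0$ for some indices $k_i\to\infty$.
\end{prop}

\begin{proof}
We construct a continuous path $\hat x(t)=(u(t),p(t))$ in stages $i=1,2,\dots$ and then sample it. Stage $i$ leads from $(0,P(i))$ to $(0,P(i+1))$. It has a parameter $r=r_i\le1/2$, the reciprocal of an integer, which is chosen small after $r_1,\dots,r_{i-1}$. Constants in $O(\cdot)$ may depend on $i$, but not on any of these parameters.

\emph{The loops.} The stage consists of $1/r$ loops, one for each $\theta=i,i+r,\dots,i+1-r$. The loop at $\theta$ follows the polygon with vertices $Y_0,\dots,Y_q,P(\theta+r)$, where
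\[
Y_0:=P(\theta),\qquad Y_j:=Y_{j-1}+r\alpha_j(\theta)X_j(P(\theta)).
\]
By~\eqref{eq:cone}, its last side has length $O(r^2)$. The polygon lies within $O(r)$ of $P(\theta)$. Hence it lies in the orthant for small $r$, and all $|\varphi_j|\le K_ir$ on it, with $K_i\ge1$ independent of $r$.

\emph{The function.} Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Define
\[
f(u,p):=\sum_{i\ge1}c_i\sum_{j=1}^qH\bigl(u_j+r_i\varphi_j(p)-b_i\bigr),\qquad b_i:=K_ir_i^2,\quad c_i:=r_i\prod_{l<i}r_l^5 .
\]
We call $i$ the level of a term. The function $H$ is convex and nondecreasing, with a bounded Lipschitz derivative. Also $\sum_{l>i}c_l\le c_ir_i^4$. Therefore $f$ is convex, nonnegative and has a Lipschitz gradient. It vanishes on $(0,P)$.

\emph{The path.} In stage $i$, write $c=c_i$, $b=b_i$ and $T=1/(cr^2)$. Let $\omega$ be the symmetric triangular probability density on $[0,T]$, so that $\omega\le2/T$ and $|\dot\omega|\le4/T^2$. For $j=1,\dots,q$ in turn, we perform three phases of duration $T$, during which all components of $u$ other than $u_j$ are zero.
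\begin{enumerate}
\item Keep $p=Y_{j-1}$ and raise $u_j$ linearly from $0$ to $b-r\varphi_j(Y_{j-1})$.
\item With $t$ measured from the beginning of the phase, set
\begin{align*}
p(t)&=Y_{j-1}+r\alpha_j(\theta)X_j(P(\theta))\int_0^t\omega,\\
u_j(t)&=b-r\varphi_j(p(t))+\alpha_j(\theta)\omega(t)/c .
\end{align*}
\item Keep $p=Y_j$ and lower $u_j$ linearly to $0$.
\end{enumerate}
A closing phase of duration $T$ moves $p$ linearly from $Y_q$ to $P(\theta+r)$, with $u=0$. Throughout the stage, $0\le u_j=O(r^2)$.

\emph{The residual.} Put $\Gamma:=G(\hat x,\nabla f(\hat x))$ and $e:=\dot{\hat x}+\Gamma$. We claim that $\|e\|=O(r^2/T)$ in stage $i$.

The terms of level $l<i$ have arguments at most $O(r)-b_l$, which is negative for small $r$. The terms of level $l>i$ contribute $O(cr^4)=O(r^2/T)$ to the gradient, and hence to $\Gamma$. Outside the second phases, all terms of level $i$ have nonpositive arguments and $\|\dot{\hat x}\|=O(r^2/T)$.

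In a second phase, only the term $j$ of level $i$ can have a positive argument. That argument is $\alpha_j\omega/c=O(r^2)$, which is at most $1$ for small $r$. The term has derivative $\alpha_j\omega\ge0$ in $u_j$ and gradient $r\alpha_j\omega\nabla\varphi_j(p)$ in $p$. Up to $O(r^2/T)$, the $p$-component of $e$ is therefore
\[
r\alpha_j\omega\bigl(X_j(P(\theta))-X_j(p)\bigr)=O(r^2/T),
\]
and its $u_j$-component is $\dot u_j+u_j\alpha_j\omega=O(r^2/T)$. This proves the claim.

The stage lasts $(3q+1)T/r$, so the integral of $\|e\|$ over it is $O(r)$. The path has length $O(1)$ in the stage. The levels $l\ge i$ have a total gradient that is bounded and Lipschitz with constants $O(c)$, and $c\le r$. Hence the variation of $\Gamma$ over the stage is $O(r)$. The quantities $\|e\|$, $\|\Gamma\|$, $\|\dot{\hat x}\|$, $f(\hat x)$ and the distance from $\hat x$ to the curve are also $O(r)$. Choose $r_i$ so small that all these bounds are at most $2^{-i}$.

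\emph{Sampling.} The path is defined for all $t\ge0$, because $T\ge1$. With $t_k=\sum_{l<k}\lambda_l$, the points $x^{(k)}:=\hat x(t_k)$ satisfy~\eqref{eq:alg} with exact gradients and
\[
s^{(k)}=\int_{t_k}^{t_{k+1}}\bigl(e(t)+\Gamma(t_k)-\Gamma(t)\bigr)\,dt .
\]
Since $e$ and $\Gamma$ tend to zero, $\|s^{(k)}\|/\lambda_k\to0$. Furthermore,
\[
\sum_k\|s^{(k)}\|\le\int_0^\infty\|e\|\,dt+\bigl(\sup_k\lambda_k\bigr)\operatorname{Var}(\Gamma)<\infty .
\]
For $k_i$, take the first index sampled at or after the beginning of stage $i$. The remaining assertions follow from the bounds above.
\end{proof}

\begin{theo}\label{th:div}
For every $\tau>0$ there are convex functions $f_1$ on $\R^7$ and $f_2$ on $\R^6$, with Lipschitz gradients and minimum value $0$ attained in the orthant, with the following property. For every stepsize sequence~\eqref{eq:steps}, each function admits nonnegative \textsc{ssaem} iterates that use exact gradients, start at a minimizer and satisfy~\eqref{eq:summ}, such that:
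\begin{enumerate}
\item for $f_1$, the iterates are bounded and do not converge;
\item for $f_2$, the iterates are unbounded.
\end{enumerate}
\end{theo}

\begin{proof}
We apply Proposition~\ref{pr:curve} with $d=3$ and $p=(v,y,z)$. In both cases $\varphi_1=v-y$ and $\varphi_2=y-v$. At a point with $v=y=\nu<\tau$ we have $X_1=(-\nu,\tau,0)$ and $X_2=(\tau,-\nu,0)$, so
\[
X_1+X_2=(\tau-\nu)(1,1,0).
\]
This sum is the ratchet: it would vanish if the scaling did not depend on the sign. In particular, $(1,1,0)$ belongs to the convex cone generated by the $X_j$.

For $f_1$, take $\varphi_3=v+y+z-\tau$, $\varphi_4=-\varphi_3$ and
\[
P(\theta)=(\nu,\nu,\tau-2\nu),\qquad\nu=\tau(8+\cos\pi\theta)/20 .
\]
On this curve $z\ge\tau/10$ and $\nu-z\ge\tau/20$. Also $X_3=-(\nu,\nu,z)$ and $X_4=\tau(1,1,1)$. Since
\[
X_3+(z/\tau)X_4=-(\nu-z)(1,1,0),
\]
the cone contains $\pm(1,1,0)$. Using $X_3$ and $X_4$ once more, it also contains $\pm(0,0,1)$. The coefficients are bounded, so~\eqref{eq:cone} holds. The curve is bounded, and $P(i)$ alternates between two distinct points.

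For $f_2$, let $h(z)=\frac\tau2(\sqrt{1+z^2}-z)$. This function is positive, decreasing and convex, with bounded first and second derivatives. Take $\varphi_3=v+y+h(z)-\tau$ and
\[
P(\theta)=(\nu,\nu,\theta),\qquad\nu=\bigl(\tau-h(\theta)\bigr)/2\in(\tau/4,\tau/2).
\]
Now $X_3=(-\nu,-\nu,m(\theta)|h'(\theta)|)$, so the cone contains $(0,0,1)$. Therefore it contains
\[
P'(\theta)=\tfrac12|h'(\theta)|(1,1,0)+(0,0,1),
\]
with locally bounded coefficients. The points $P(i)$ tend to infinity.
\end{proof}

Without perturbations, both sequences would remain at their starting points. The phenomenon cannot occur for projected gradient steps. Those steps are nonexpansive once $\lambda_k\le2/L$, so under summable perturbations the distance to each minimizer converges.

\section{Conclusions}

The convergence theorem of~\cite{hzm} has a quantitative form whose order, for the lower limit of the gap, cannot be improved in $\eps$, $\tau$ or $L$. A small threshold lets a perturbation hold a pixel still, and a large one strengthens the ratchet. Balancing the two gives the best order available to the scalings~\eqref{eq:Ggen}, which is still worse than that of projected gradient steps. Even under summable perturbations, convergence of the objective values cannot be strengthened to convergence of the iterates. Nor does boundedness of the iterates follow from the existence of a minimizer.

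These are worst-case statements for general convex objectives. The quadratics depend on $\eps$, the examples are not Poisson likelihoods, and the sequence $\gamma_k$ in Corollary~\ref{co:tv} is not required to be monotone. We have not determined whether tomographic structure or a monotone schedule allows better exponents, or whether the logarithm in Theorem~\ref{th:upper} is needed.

\begin{thebibliography}{99}

\bibitem{bh} J.-B. Baillon and G. Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel J. Math.} 26:137--150, 1977.

\bibitem{bc} K. Barshad and Y. Censor. A new theorem of alternatives leading to sufficient conditions for the superiorization guarantee question of Dynamic String-Averaging in the inconsistent case. arXiv:2607.26489, 2026.

\bibitem{bcmww} K. Barshad, Y. Censor, W. Moursi, T. Weames and H. Wolkowicz. A necessary condition for the guarantee of the superiorization method. \emph{Optim. Lett.}, 2025. doi:10.1007/s11590-025-02192-7.

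\bibitem{bhs} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44:328--348, 2005.

\bibitem{blmp} J. Bolte, T. Le, E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

\bibitem{bp} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195:553--603, 2022.

\bibitem{bd} J. Browne and A. R. De Pierro. A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography. \emph{IEEE Trans. Med. Imaging} 15:687--699, 1996.

\bibitem{cdh} Y. Censor, R. Davidi and G. T. Herman. Perturbation resilience and superiorization of iterative algorithms. \emph{Inverse Problems} 26:065008, 2010.

\bibitem{cl} T. F. Coleman and Y. Li. An interior trust region approach for nonlinear minimization subject to bounds. \emph{SIAM J. Optim.} 6:418--445, 1996.

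\bibitem{saem} E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern, \'A. R. De Pierro, M. Jiang and H. H.-S. Lu. String-averaging expectation-maximization for maximum likelihood estimation in emission tomography. \emph{Inverse Problems} 30:055003, 2014.

\bibitem{hs} E. S. Helou and L. E. A. Sim\~oes. $\epsilon$-subgradient algorithms for bilevel convex optimization. arXiv:1703.02648, 2017.

\bibitem{hzm} E. S. Helou, M. V. W. Zibetti and E. X. Miqueles. Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction. arXiv:1608.04952, 2016.

\bibitem{hl} H. M. Hudson and R. S. Larkin. Accelerated image reconstruction using ordered subsets of projection data. \emph{IEEE Trans. Med. Imaging} 13:601--609, 1994.

\bibitem{jcj} W. Jin, Y. Censor and M. Jiang. Bounded perturbation resilience of projected scaled gradient methods. \emph{Comput. Optim. Appl.} 63:365--392, 2016.

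\bibitem{lin} C.-J. Lin. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. \emph{IEEE Trans. Neural Netw.} 18:1589--1596, 2007.

\bibitem{nb} A. Nedi\'c and D. P. Bertsekas. The effect of deterministic noise in subgradient methods. \emph{Math. Program.} 125:75--99, 2010.

\bibitem{shz} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{Proc. ICML}, 2013.

\bibitem{sv} L. A. Shepp and Y. Vardi. Maximum likelihood reconstruction for emission tomography. \emph{IEEE Trans. Med. Imaging} 1:113--122, 1982.

\bibitem{sz} M. V. Solodov and S. K. Zavriev. Error stability properties of generalized gradient-type algorithms. \emph{J. Optim. Theory Appl.} 98:663--680, 1998.

\end{thebibliography}

\end{document}
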